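\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algo}[theorem]{Algorithm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathsf{R}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Tr}{\mathrm{T}}
\newcommand{\softO}{\tilde{O}}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}

\title{On computing determinants and Pfaffians of small width over a ring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\R$ be any commutative ring, and let $\omega>2$ be a feasible exponent for matrix multiplication over $\R$. Consider an $n\times n$ matrix whose graph comes with a path decomposition into bags of at most $w$ vertices. We show that its determinant, and its Pfaffian if it is alternating, are computed by a straight-line program of
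\[
O\bigl(n\,w^{\omega-1}\log^2(2n/w)\log\log(4n/w)\bigr)
\]
additions, subtractions and multiplications. For $w=n$ this is the bound $O(n^\omega)$ recently proved by Villard for the determinant, here extended to the Pfaffian in every characteristic. For smaller $w$ it is, up to logarithmic factors, the cost of banded elimination with divisions. Matrices with a planar graph are handled in $\softO(n^{(\omega+1)/2})$ ring operations, which is subquadratic when $\omega<3$.

A homotopy that widens the band makes the transfer matrices polynomial. This reduces the problem to Pfaffians of polynomial matrices of dimension $O(w)$ and degree $O(n/w)$. We compute those without divisions at the cost of a polynomial matrix product, by a variant of Villard's compression scheme.
\end{abstract}

\section{Introduction}\label{sec:intro}

Gaussian elimination needs divisions and zero tests, and neither is available over a general commutative ring. Determinants can still be computed there in $\softO(n^{\omega+1})$ operations, by the method of Berkowitz~\cite{Ber84} or by Strassen's elimination of divisions~\cite{Str73}. Here $\omega$ is a feasible exponent for matrix multiplication and $\softO$ omits powers of $\log n$. Kaltofen~\cite{Kal92}, then Kaltofen and Villard~\cite{KV05}, lowered the exponent. Villard~\cite{Vil26} has now shown that for $\omega>2$ the characteristic polynomial, and with it the determinant, has straight-line programs of $O(n^\omega)$ ring operations.

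This settles the case of a dense matrix. Elimination, however, is much cheaper than $n^\omega$ when the nonzero entries are well placed. For a band of width $w$, block elimination with invertible pivots takes $O(nw^{\omega-1})$ operations. Fomin et al.~\cite{FLPSW18} treat all matrices of pathwidth $w$ over a field in $O(nw^2)$ operations, and those of treewidth $w$ in $O(nw^3)$. Nested dissection reaches $O(n^{\omega/2})$ for planar graphs~\cite{LRT79,AY13}. All these algorithms divide.

The division-free bounds we know of for such matrices are weaker. Dynamic programming over a decomposition is linear in $n$ but at least exponential in $w$ (see~\cite{CMR01}). Strassen's technique multiplies the cost of elimination by about $n$, which gives $\softO(n^{1+\omega/2})$ for planar graphs. For width $w$ one can do better by eliminating recursively and truncating the series of each piece according to its size. This gives $\softO(nw^{\omega})$, still a factor $w$ above elimination. The algorithm of~\cite{Vil26} does not take the zero pattern into account. It also computes a bivariate polynomial with about $n^2/2$ coefficients, so it cannot be subquadratic.

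For the Pfaffian there is a gap even in the dense case. Division-free algorithms with $O(n^4)$ operations are given in~\cite{MSV04,Rote01}, and one with $O(n^{\omega+1})$ operations in~\cite{Prz23}. Urba\'nska~\cite{Urb10} obtains an exponent slightly above $3$. The algorithm of B\"ar~\cite{Bar21} divides by integers. If $2$ is a unit, the bound $O(n^\omega)$ follows from~\cite{Vil26} by taking the square root of a power series. That argument is not available over $\mathbb Z$ or in characteristic two.

\subsection{Our result}\label{subsec:result}

Throughout, $\R$ is a commutative ring with unit and $\omega>2$. Algorithms are straight-line programs with the operations $+,-,\times$. We put
\[
\M(k)=k\,\log(2k)\,\log\log(4k)\qquad(k\ge1).
\]

Fix a set of positions outside which the entries of an $n\times n$ matrix $A$ are zero. The \emph{graph} of $A$ has vertices $1,\dots,n$, and an edge $\{i,j\}$ when $i\neq j$ and $(i,j)$ or $(j,i)$ is one of these positions. A \emph{path decomposition} is a sequence of sets of vertices, called bags, such that every vertex and every edge lies in some bag and the bags containing a given vertex are consecutive. We say that $A$ \emph{has width at most $w$}, where $1\le w\le n$, if a path decomposition with bags of size at most $w$ is given. Every matrix has width at most $n$, and a band matrix of half-bandwidth $h<n$ has width at most $h+1$. Our programs depend on the positions and on the decomposition, but not on the values of the entries.

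We extend the theorem of~\cite{Vil26} in two ways.

\begin{itemize}
\item If $A\in\R^{n\times n}$ has width at most $w$, then $\det A$, and $\Pf A$ when $A$ is alternating, can be computed in
\[
O\bigl(w^\omega\,\M(n/w)\log(2n/w)\bigr)\subseteq\softO(nw^{\omega-1})
\]
operations (Theorem~\ref{thm:main}). For $w=n$ this is $O(n^\omega)$.
\item If $A\in\R[x]^{n\times n}$ has degree less than $d$, then $\det A$, and $\Pf A$ when $A$ is alternating, can be computed in $O(n^\omega\M(d))$ operations (Theorem~\ref{thm:poly}). The case $d=2$ contains the characteristic polynomial, that is, the theorem of~\cite{Vil26}, and its Pfaffian analogue.
\end{itemize}

The first statement is our main result. It removes the factor $w$ that separated division-free computation from banded elimination. It gives $\softO(n\tau^{\omega-1})$ for treewidth less than $\tau$, and $\softO(n^{(\omega+1)/2})$ for planar graphs and for graphs excluding a fixed minor (Corollary~\ref{cor:graphs}). In particular, the weighted number of perfect matchings of a planar graph can be computed in $\softO(n^{(\omega+1)/2})$ operations over any commutative ring. With $\omega=2.372$ (see~\cite{ADVXXZ25}), the exponent is $1.686$, against $2.186$ by elimination of divisions.

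The second statement is the tool for the first. Applying~\cite{Vil26} over $\R[x]/(x^{nd})$ would cost about $n$ times more. Over a field, and with divisions, determinants of polynomial matrices were known to be computable in $n^\omega d$ operations up to logarithmic factors~\cite{GJV03,Sto03,LNZ17,NP21}.

The results have three limitations. The bound in terms of $w$ concerns the determinant and the Pfaffian, and we do not prove it for the whole characteristic polynomial. For planar graphs we do not reach the exponent $\omega/2$ that divisions allow. Finally, we make no claim about circuit depth.

\subsection{Villard's compression scheme}\label{subsec:villard}

We recall the method of~\cite{Vil26}, on which Sections~\ref{sec:gen} to~\ref{sec:transition} are built. The input is deformed into a matrix $L(t)$ that is a cyclic permutation at $t=0$. As in Coppersmith's block Wiedemann algorithm~\cite{Cop94,KV05}, one looks at $m\times m$ projections of $(\lambda I-L(t))^{-1}$, for $m=n,n/2,\dots,1$. At level $m$, the first $O(n/m)$ coefficients of the projection determine a linear recurrence through a block Hankel system. This system is trivial at $t=0$, so it can be solved over power series in $t$ without divisions. The recurrence yields twice as many coefficients, and the next projection is a submatrix of the current one. The coefficients are polynomials in $t$ of degree $O(n/m)$, so a short truncation of the recurrence recovers them exactly.

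The halving of the block size, the nested projections and the truncation argument are all due to~\cite{Vil26}. A note in that paper reports an independent construction, obtained by Giesbrecht with ChatGPT, which deforms a nilpotent matrix and reads the answer in the terms of top degree. We use these two features as well.

We change the scheme in two places. First, the unperturbed matrix has degree $2d$ in $x$, about twice the degree of the input. Each power of $t$ then lowers the degree in $x$ by more than $d$, and the precision needed in $t$ does not depend on $d$. Second, the homotopy is alternating, and we stop at blocks of size two. The last recurrence is then the Pfaffian itself, so no square root is taken.

\subsection{Overview of the algorithm}\label{subsec:overview}

The determinant is a special case of the Pfaffian, so let $A$ be alternating. In outline the algorithm is the following.

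\begin{algo}\label{alg:main} \emph{Pfaffian of a matrix of small width}\\
\emph{Input:} $A\in\R^{n\times n}$ alternating, $n$ even, of width at most $w$\\
\emph{Output:} $\Pf A$
\begin{enumerate}
\item Replace $A$ by a band matrix with the same Pfaffian up to a known sign. Cut it into $r\times r$ blocks of size $b=12w$, with $r=O(n/w)$. \hfill $\triangleright$ \emph{Lemma~\ref{lem:split}}
\item Set $\Phi=E+zA$, where $E$ has blocks $I_b$ just above the diagonal and $-I_b$ just below it.
\item Compute $\Pf\Phi\in\R[z]$ recursively. Each step removes the two middle blocks and computes one Pfaffian and two determinants of polynomial matrices of size at most $2b$. \hfill $\triangleright$ \emph{Algorithm~\ref{alg:merge}}
\item Return the coefficient of $z^{rb/2}$ in $\Pf\Phi$, multiplied by the sign of Step 1.
\end{enumerate}
\end{algo}

It rests on three ingredients.

\begin{description}
\item[\normalfont\emph{(i) A homotopy outside the band (Section~\ref{sec:band}).}]
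The matrix $E$ lies beyond the band of $A$. As a result the off-diagonal blocks of $\Phi$ are unimodular, with inverses of degree one. The transfer matrices of $\Phi$ are therefore polynomial, and across $\ell$ blocks they have degree $O(\ell)$. The usual homotopy would produce series to be kept to order $b\ell$. This is where the factor $w$ is saved. Transfer matrices are a classical tool for block tridiagonal determinants with invertible off-diagonal blocks~\cite{Mol08}.

\item[\normalfont\emph{(ii) Merging by a polynomial congruence (Lemma~\ref{lem:merge}).}]
The Schur complement on the two middle blocks is alternating but not polynomial. A congruence built from the transfer matrices clears its denominators, while keeping it alternating and of degree $O(\ell)$. We then only need to invert scalar series with constant term $1$.

\item[\normalfont\emph{(iii) Pfaffians of polynomial matrices (Sections~\ref{sec:gen} to~\ref{sec:transition}).}]
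The resulting matrices have size $O(b)$ and degree $O(\ell)$, and their Pfaffians have degree $O(b\ell)$. A second homotopy, in a new variable $t$, computes these Pfaffians in $O(b^\omega\M(\ell))$ operations. It is applied to the small matrices only, so it has degree $O(b)$ in $t$ rather than $O(n)$. This is why the total cost can be subquadratic.
\end{description}

\subsection{Outline}

Section~\ref{sec:gen} relates a polynomial matrix to the recurrences satisfied by projections of its inverse. Section~\ref{sec:homotopy} introduces the alternating homotopy, and Section~\ref{sec:transition} proves the theorem on polynomial matrices. Band matrices are treated in Section~\ref{sec:band}. Section~\ref{sec:main} reduces small width to the band case, proves the main theorem and derives its consequences.

\subsection{Preliminaries}\label{subsec:prelim}

Logarithms are in base $2$. We fix straight-line programs of size $O(m^\omega)$ that multiply two $m\times m$ matrices of indeterminates over $\R$. The function $\M(k)/k$ is nondecreasing, and $\M(kk')\le\M(k)\M(k')$ for $k,k'\ge1$.

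By the algorithm of Cantor and Kaltofen~\cite{CK91}, two polynomials of degree less than $k$ with coefficients in $\R^{m\times m}$ can be multiplied in $O(m^\omega\M(k))$ operations. If such a polynomial has constant term $I_m$, Newton iteration gives its inverse to order $k$ within the same bound, without divisions~\cite[Section~9.1]{GG13}. Over $\R[t]/(t^\sigma)$ in place of $\R$, Kronecker substitution gives $O(m^\omega\M(k\sigma))$ for both tasks.

A matrix $A$ is \emph{alternating} if $A^\Tr=-A$ and its diagonal is zero. Pfaffians are taken in even dimension only, and the empty matrix has Pfaffian $1$. The following identities hold over every commutative ring (see for example~\cite[Appendix~A]{CSS13}):
\begin{gather}
\Pf(W^\Tr AW)=\det W\,\Pf A,\qquad \Pf\diag(A,A')=\Pf A\,\Pf A',\qquad (\Pf A)^2=\det A,\label{eq:pf}\\
\Pf\begin{bmatrix}0&F\\-F^\Tr&0\end{bmatrix}=(-1)^{k(k-1)/2}\det F\qquad\text{for $F$ of size $k\times k$.}\label{eq:pfdet}
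\end{gather}
Expansion along rows gives a matrix $A^\sharp$, whose entries are zero or signed Pfaffians of principal submatrices of $A$, with
\begin{equation}\label{eq:sharp}
A\,A^\sharp=(\Pf A)\,I.
\end{equation}
We write $\Omega_k=\left[\begin{smallmatrix}0&I_k\\-I_k&0\end{smallmatrix}\right]$. Appending diagonal blocks $\Omega_1$ to an alternating matrix does not change its Pfaffian.

For a ring $\cS$, we let $\cS((x^{-1}))$ be the ring of Laurent series in $x^{-1}$. The degree of such a series is the largest exponent of $x$ occurring in it, and $O(x^{-k})$ stands for a series of degree at most $-k$.

\section{Generating polynomials and the Pfaffian}\label{sec:gen}

Let $\cS$ be a commutative ring, and let $P\in\cS[x]^{k\times k}$ have degree $e\ge1$ and an invertible leading coefficient $P_e$. Then $P$ is invertible over $\cS((x^{-1}))$, with inverse of degree $-e$. Let $Z\in\cS^{k\times\mu}$, and suppose that $\delta=ke/\mu$ is an integer. We set
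\[
G=Z^\Tr P^{-1}Z=\sum_{i\ge0}H_i\,x^{-i-1},\qquad \cH=(H_{i+j})_{0\le i,j<\delta}.
\]
A \emph{generating polynomial} is a matrix $D=\sum_{j=0}^\delta D_jx^j\in\cS[x]^{\mu\times\mu}$, with $D_\delta=I_\mu$, such that $GD$ is a polynomial matrix. Equivalently,
\begin{equation}\label{eq:rec}
\sum_{j=0}^{\delta}H_{i+j}D_j=0\qquad\text{for all }i\ge0.
\end{equation}
Let $\bar D$ and $\bar H$ be the block columns with blocks $D_0,\dots,D_{\delta-1}$ and $H_\delta,\dots,H_{2\delta-1}$. The equations~\eqref{eq:rec} with $i<\delta$ read
\begin{equation}\label{eq:hankel}
\cH\,\bar D=-\bar H.
\end{equation}
The next lemma is a standard fact of realization theory. For $e=1$ it is~\cite[Lemma~2.1]{Vil26}.

\begin{lemma}\label{lem:gen}
If $\cH$ is invertible over $\cS$, then there is exactly one generating polynomial, and it is given by the solution of~\eqref{eq:hankel}.
\end{lemma}

\begin{proof}
Uniqueness follows from~\eqref{eq:hankel}. For existence, let $\mathcal V=\cS[x]^k/P\,\cS[x]^k$. Since $P_e$ is invertible, division by $P$ shows that $\mathcal V$ is a free $\cS$-module of rank $ke=\mu\delta$.

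For $v\in\cS[x]^k$, let $\rho(v)\in\cS^\mu$ be the coefficient of $x^{-1}$ in $Z^\Tr P^{-1}v$. The map $\rho$ vanishes on $P\,\cS[x]^k$, so it is defined on $\mathcal V$. Column by column we have $\rho(x^iZ)=H_i$. Consider the $\cS$-linear maps
\[
(\cS^\mu)^\delta\to\mathcal V,\quad (c_j)_{j<\delta}\mapsto\sum_jx^jZc_j,
\qquad\qquad
\mathcal O:\mathcal V\to(\cS^\mu)^\delta,\quad v\mapsto(\rho(x^iv))_{i<\delta}.
\]
Their composition is $\cH$. Both are maps between free modules of the same rank. Hence their determinants are units, and $\mathcal O$ is injective.

Define $D$ by~\eqref{eq:hankel} and $D_\delta=I_\mu$. Then $\rho(x^iZD)=\sum_jH_{i+j}D_j=0$ for $i<\delta$, so $\mathcal O$ sends every column of $ZD$ to zero. These columns thus lie in $P\,\cS[x]^k$, and $GD=Z^\Tr P^{-1}ZD$ is a polynomial matrix.
\end{proof}

\begin{lemma}\label{lem:pf}
Suppose that $k$ is even, $P$ is alternating, $\mu=2$, and $\cH$ is invertible. Then the generating polynomial is $D=(\Pf P_e)^{-1}(\Pf P)\,I_2$.
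\end{lemma}

\begin{proof}
By~\eqref{eq:pf}, $\Pf P_e$ is a unit. The Pfaffian is homogeneous of degree $k/2$ in the entries. So $p=(\Pf P_e)^{-1}\Pf P$ is monic in $x$ of degree $ke/2=\delta$. By~\eqref{eq:sharp}, the matrix $pP^{-1}$ is polynomial, and so is $pG$. Therefore $pI_2$ is a generating polynomial, and Lemma~\ref{lem:gen} shows that it is the only one.
\end{proof}

\section{The homotopy and the projections}\label{sec:homotopy}

In this section and the next, $\nu$ is a power of two, $d\ge1$, and $A\in\R[x]^{2\nu\times2\nu}$ is alternating of degree less than $d$. Let $e_1,\dots,e_\nu$ be the unit vectors. Let $N$ be the $\nu\times\nu$ shift matrix, with $Ne_j=e_{j+1}$ for $j<\nu$ and $Ne_\nu=0$. We define
\[
\Lambda=x^{2d}I_\nu-N,\qquad K=\begin{bmatrix}0&\Lambda\\-\Lambda^\Tr&0\end{bmatrix},\qquad P=K+tA.
\]
The matrix $P$ is alternating, and has degree $2d$ in $x$ with leading coefficient $\Omega_\nu$. Its Pfaffian has degree at most $\nu$ in $t$, and
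\begin{equation}\label{eq:top}
\Pf A\text{ is the coefficient of }t^\nu\text{ in }\Pf P.
\end{equation}
The inverses are
\begin{equation}\label{eq:inv}
\Lambda^{-1}=\sum_{j\ge0}x^{-2d(j+1)}N^j,\qquad
K^{-1}=\begin{bmatrix}0&-(\Lambda^{-1})^\Tr\\ \Lambda^{-1}&0\end{bmatrix},\qquad
P^{-1}=\sum_{i\ge0}(-t)^i(K^{-1}A)^iK^{-1}.
\end{equation}
Since $K^{-1}$ has degree $-2d$ and $A$ has degree at most $d-1$,
\begin{equation}\label{eq:deg}
\deg_x\,(K^{-1}A)^iK^{-1}\le-2d-i(d+1).
\end{equation}

A \emph{level} is a divisor $m$ of $\nu$. With it we associate
\[
q=\nu/m,\qquad\delta=2dq,\qquad\sigma=8q,
\]
and the projections
\[
X_m=[\,e_q,e_{2q},\dots,e_{mq}\,],\qquad Y_m=[\,e_1,e_{q+1},\dots,e_{(m-1)q+1}\,],\qquad Z_m=\diag(Y_m,X_m).
\]
The matrices $X_m$ and $Y_m$ are those of~\cite{Vil26}. We apply Section~\ref{sec:gen} with $\cS=\R[[t]]$, $k=2\nu$, $e=2d$, $Z=Z_m$ and $\mu=2m$. The quotient $ke/\mu$ is indeed $\delta$. We write $H_i^{(m)}$ for the coefficients of $Z_m^\Tr P^{-1}Z_m$, and drop the superscript when the level is fixed.

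\begin{lemma}\label{lem:extract}
For $i<4\delta$, the entries of $H_i^{(m)}$ are polynomials in $t$ of degree less than $\sigma$. If $m\ge2$, then for every $i$ the matrix $H_i^{(m/2)}$ is a submatrix of $H_i^{(m)}$, at positions that depend only on $m$.
\end{lemma}

\begin{proof}
By~\eqref{eq:inv} and~\eqref{eq:deg}, $t^j$ can occur in $H_i^{(m)}$ only if $2d+j(d+1)\le i+1$. For $i+1\le4\delta=8dq$ this forces $j<8q$. Next, $X_{m/2}$ consists of the even-numbered columns of $X_m$, and $Y_{m/2}$ of the odd-numbered columns of $Y_m$. So $Z_{m/2}$ is a selection of columns of $Z_m$.
\end{proof}

\begin{lemma}\label{lem:zero}
At $t=0$ we have $H_{\delta-1}=-\Omega_m$, and $H_i=0$ for the other indices $i\le2\delta-2$. Hence $\cH$ is a signed permutation matrix at $t=0$, and it is invertible over $\R[[t]]$.
\end{lemma}

\begin{proof}
The entry $(i,j)$ of $\Lambda^{-1}$ is $x^{-2d(i-j+1)}$ if $i\ge j$, and zero otherwise. Take $i=\alpha q$ and $j=(\beta-1)q+1$, so that $i-j+1=(\alpha-\beta+1)q$. The entry $(\alpha,\beta)$ of $X_m^\Tr\Lambda^{-1}Y_m$ is thus $x^{-\delta(\alpha-\beta+1)}$ if $\alpha\ge\beta$, and zero otherwise. This gives $X_m^\Tr\Lambda^{-1}Y_m=x^{-\delta}I_m+O(x^{-2\delta})$. By~\eqref{eq:inv},
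\[
Z_m^\Tr K^{-1}Z_m=\begin{bmatrix}0&-(X_m^\Tr\Lambda^{-1}Y_m)^\Tr\\X_m^\Tr\Lambda^{-1}Y_m&0\end{bmatrix}=-x^{-\delta}\Omega_m+O(x^{-2\delta}),
\]
which is the first assertion. At $t=0$, the matrix $\cH$ therefore has blocks $-\Omega_m$ on its antidiagonal and zero blocks elsewhere.
\end{proof}

\begin{lemma}\label{lem:start}
At level $m=\nu$, the terms $H_0,\dots,H_{2\delta-1}$ can be computed in $O(\nu^2d)$ operations.
\end{lemma}

\begin{proof}
Here $Z_\nu=I$ and $2\delta=4d$, so we need $P^{-1}$ up to $O(x^{-4d-1})$. By~\eqref{eq:deg}, the terms with $i\ge2$ in the expansion of $P^{-1}$ can be dropped. As $K^{-1}=-x^{-2d}\Omega_\nu+O(x^{-4d})$, we get
\[
P^{-1}=K^{-1}-t\,x^{-4d}\,\Omega_\nu A\,\Omega_\nu+O(x^{-4d-1}).
\]
The coefficients of $K^{-1}$ are $0$ or $\pm1$. The entries of $\Omega_\nu A\,\Omega_\nu$ are those of $A$, up to order and sign.
\end{proof}

\section{From level $m$ to level $m/2$, and polynomial matrices}\label{sec:transition}

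We keep the notation of Section~\ref{sec:homotopy}. By Lemmas~\ref{lem:gen} and~\ref{lem:zero}, each level has a unique generating polynomial $D$, with coefficients in $\R[[t]]$. We compute it modulo $t^\sigma$ by divide-and-conquer lifting, as in~\cite{BCOSSS07,Vil26}.

\begin{lemma}\label{lem:lift}
Given $H_0,\dots,H_{2\delta-1}$ at level $m$, one can compute $D\bmod t^\sigma$ in $O(m^\omega\M(\delta\sigma)\log\sigma)$ operations.
\end{lemma}

\begin{proof}
For a power of two $s\le\sigma$ and a block column $c$, we solve $\cH y\equiv c\bmod t^s$ as follows. If $s=1$, we apply the inverse of the signed permutation of Lemma~\ref{lem:zero}. Otherwise we first solve $\cH y'\equiv c\bmod t^{s/2}$. We then write $c-\cH y'\equiv t^{s/2}c'\bmod t^s$, solve $\cH y''\equiv c'\bmod t^{s/2}$, and return $y'+t^{s/2}y''$. Since $\cH$ is invertible, the result for $s=\sigma$ and $c=-\bar H$ is $\bar D\bmod t^\sigma$.

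For $0\le i<\delta$, block $i$ of $\cH y$ is the coefficient of $x^{\delta-1+i}$ in
\[
\Bigl(\sum_{j=0}^{2\delta-2}H_jx^j\Bigr)\Bigl(\sum_{j=0}^{\delta-1}y_jx^{\delta-1-j}\Bigr).
\]
So a product by $\cH$ modulo $t^s$ costs $O(m^\omega\M(\delta s))$. There are $\sigma/s$ calls at precision $s$, which together cost $O(m^\omega\M(\delta\sigma))$. Summing over the $1+\log\sigma$ values of $s$ gives the bound.
\end{proof}

\begin{lemma}\label{lem:transition}
Let $m\ge2$. Given $H^{(m)}_0,\dots,H^{(m)}_{2\delta-1}$, one can compute $H^{(m/2)}_0,\dots,H^{(m/2)}_{4\delta-1}$ exactly in $O(m^\omega\M(\delta\sigma)\log\sigma)$ operations.
\end{lemma}

\begin{proof}
Compute $D\bmod t^\sigma$ by Lemma~\ref{lem:lift}. Put $Q=x^\delta D(1/x)$, whose constant term in $x$ is $I_{2m}$, and $F=\sum_{i\ge0}H^{(m)}_ix^i$. For $i\ge0$, the coefficient of $x^{i+\delta}$ in $FQ$ is the left-hand side of~\eqref{eq:rec}. Hence $FQ$ is a polynomial of degree less than $\delta$ in $x$, and it is determined by $Q$ and $H^{(m)}_0,\dots,H^{(m)}_{\delta-1}$.

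Two products and one Newton inversion now give $F=(FQ)Q^{-1}$ modulo $x^{4\delta}$ and $t^\sigma$, in $O(m^\omega\M(\delta\sigma))$ operations. By Lemma~\ref{lem:extract}, this determines $H_i^{(m)}$ exactly for $i<4\delta$, and $H_i^{(m/2)}$ is a submatrix of it.
\end{proof}

The parameter $\delta$ doubles from level $m$ to level $m/2$. The output of Lemma~\ref{lem:transition} is therefore the input needed at the next level.

\begin{theorem}\label{thm:poly}
Let $\R$ be a commutative ring with unit, let $\omega>2$, and let $A\in\R[x]^{n\times n}$ have degree less than $d$. All coefficients of $\det A$ can be computed by a straight-line program of $O(n^\omega\M(d))$ additions, subtractions and multiplications. The same holds for $\Pf A$ if $n$ is even and $A$ is alternating.
\end{theorem}

\begin{proof}
By~\eqref{eq:pfdet} it suffices to treat the Pfaffian. After appending blocks $\Omega_1$, the dimension is $2\nu$ with $\nu\le n$ a power of two.

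We start with Lemma~\ref{lem:start} and apply Lemma~\ref{lem:transition} for $m=\nu,\nu/2,\dots,2$. At level $m=1$, Lemma~\ref{lem:lift} gives $D\bmod t^{8\nu}$. By Lemma~\ref{lem:pf}, $D=(-1)^{\nu(\nu-1)/2}(\Pf P)\,I_2$. Since $\nu<8\nu$, we can read off $\Pf A$ by~\eqref{eq:top}.

At level $m=\nu/q$ we have $\delta\sigma=16dq^2$, so $\M(\delta\sigma)\le\M(16)\M(d)\M(q^2)$. Also $\M(q^2)\log(8q)=O(q^2\log^3(2q))$. Summing over $q=2^i$, the total cost is
\[
O\Bigl(\nu^2d+\nu^\omega\M(d)\sum_{i\ge0}2^{-(\omega-2)i}(i+1)^3\Bigr)=O(n^\omega\M(d)).\qedhere
\]
\end{proof}

\section{Band matrices}\label{sec:band}

In this section $A\in\R^{n\times n}$ is alternating, $n$ is even, and $A_{ij}=0$ for $|i-j|>h$, where $h\ge1$. Let $b=2h$. Let $r$ be the least number of the form $2^{k+1}-2$, with $k\ge1$, such that $rb\ge n$. Then $r\le 2n/b+2$. Appending blocks $\Omega_1$, we may assume that $A$ has dimension $rb$.

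Cut $A$ into blocks of size $b\times b$. It is block tridiagonal, with diagonal blocks $A_1,\dots,A_r$, blocks $B_1,\dots,B_{r-1}$ above them, and blocks $-B_i^\Tr$ below. We set $B_0=B_r=0$. A nonzero entry $(\alpha,\beta)$ of $B_i$ satisfies $b+\beta-\alpha\le h$, so $\alpha>h$ and $\beta\le h$. Thus $B_i$ is supported on its lower left $h\times h$ corner, and $B_i^2=0$. It follows that
\[
C_i=I_b+zB_i\qquad\text{has inverse}\qquad C_i^{-1}=I_b-zB_i.
\]
Our homotopy is the alternating matrix
\[
\Phi=E+zA=\begin{bmatrix}
zA_1&C_1&&\\
-C_1^\Tr&zA_2&\ddots&\\
&\ddots&\ddots&C_{r-1}\\
&&-C_{r-1}^\Tr&zA_r
\end{bmatrix},
\]
with $E$ as in Algorithm~\ref{alg:main}. The coefficient of $z^{rb/2}$ in $\Pf\Phi$ is $\Pf A$.

For a block column $(u_i)$, the equation given by block row $i$ of $\Phi$ is
\begin{equation}\label{eq:row}
-C_{i-1}^\Tr u_{i-1}+zA_iu_i+C_iu_{i+1}=0.
\end{equation}
It can be solved in either direction. Define the transfer matrices
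\[
T_i=\begin{bmatrix}-zC_i^{-1}A_i&C_i^{-1}C_{i-1}^\Tr\\I_b&0\end{bmatrix},\qquad
\bar T_i=\begin{bmatrix}z(C_{i-1}^\Tr)^{-1}A_i&(C_{i-1}^\Tr)^{-1}C_i\\I_b&0\end{bmatrix}.
\]
Then~\eqref{eq:row} is equivalent to each of
\begin{equation}\label{eq:transfer}
\begin{bmatrix}u_{i+1}\\u_i\end{bmatrix}=T_i\begin{bmatrix}u_i\\u_{i-1}\end{bmatrix},
\qquad\qquad
\begin{bmatrix}u_{i-1}\\u_i\end{bmatrix}=\bar T_i\begin{bmatrix}u_i\\u_{i+1}\end{bmatrix}.
\end{equation}
Both $T_i$ and $\bar T_i$ are polynomial matrices of degree at most two, equal to $\left[\begin{smallmatrix}0&I_b\\I_b&0\end{smallmatrix}\right]$ at $z=0$.

For an interval $\cI=\{a,\dots,c\}$ of block indices, let $\Phi_\cI$ be the corresponding principal submatrix of $\Phi$, and put
\[
f_\cI=\Pf\Phi_\cI,\qquad \Pi_\cI=T_c\cdots T_a,\qquad \bar\Pi_\cI=\bar T_a\cdots\bar T_c.
\]
For the empty interval these are $1$, $I_{2b}$ and $I_{2b}$.

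Now let $\cI$ have length $\ell=2\ell'+2$, with $\ell'$ even. It splits into an interval $\cI'$ of length $\ell'$, the two middle indices $j$ and $j+1$, and an interval $\cI''$ of length $\ell'$, in this order. We define $b\times b$ matrices $U,U_-,V,V_+$ by
\begin{equation}\label{eq:UV}
\begin{bmatrix}U\\U_-\end{bmatrix}=\Pi_{\cI'}\begin{bmatrix}I_b\\0\end{bmatrix},\qquad
\begin{bmatrix}V\\V_+\end{bmatrix}=\bar\Pi_{\cI''}\begin{bmatrix}I_b\\0\end{bmatrix},
\end{equation}
and we set
\begin{equation}\label{eq:Theta}
\Theta=\begin{bmatrix}
U^\Tr\,(zA_jU-C_{j-1}^\Tr U_-)&U^\Tr C_jV\\[2pt]
-V^\Tr C_j^\Tr U&V^\Tr\,(zA_{j+1}V+C_{j+1}V_+)
\end{bmatrix}.
\end{equation}

\begin{lemma}\label{lem:merge}
The matrix $\Theta\in\R[z]^{2b\times2b}$ is alternating. The degrees of $\Theta$, $U$ and $V$ are less than $2\ell$, and $U(0)=V(0)=I_b$. Moreover,
\begin{equation}\label{eq:merge}
\det U\,\det V\;f_\cI=f_{\cI'}\,f_{\cI''}\,\Pf\Theta.
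\end{equation}
\end{lemma}

\begin{proof}
The matrices $\Pi_{\cI'}$ and $\bar\Pi_{\cI''}$ have degree at most $2\ell'=\ell-2$, which gives the degree bounds. As $\ell'$ is even, both equal $I_{2b}$ at $z=0$. Hence $U(0)=V(0)=I_b$.

We build two block columns $u$ and $v$, indexed by $\cI=\{a,\dots,c\}$. For $u$, start from $u_{a-1}=0$ and $u_a=I_b$, and apply the first recurrence in~\eqref{eq:transfer} for $i\in\cI'$. This defines $u_a,\dots,u_j$, with $u_j=U$ and $u_{j-1}=U_-$. Put $u_i=0$ for $i>j$. For $v$, start from $v_{c+1}=0$ and $v_c=I_b$, and apply the second recurrence for $i\in\cI''$, going downwards. This defines $v_c,\dots,v_{j+1}$, with $v_{j+1}=V$ and $v_{j+2}=V_+$. Put $v_i=0$ for $i\le j$.

The product $\Phi_\cI u$ vanishes in the block rows of $\cI'$, by~\eqref{eq:row}. It also vanishes in those of $\cI''$, since these rows involve only blocks $u_i$ with $i>j$. In the same way, $\Phi_\cI v$ vanishes in the rows of $\cI'$ and $\cI''$. In rows $j$ and $j+1$, the matrices $[\,u\ v\,]$ and $\Phi_\cI[\,u\ v\,]$ are respectively
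\[
\begin{bmatrix}U&0\\0&V\end{bmatrix}\qquad\text{and}\qquad
\begin{bmatrix}zA_jU-C_{j-1}^\Tr U_-&C_jV\\-C_j^\Tr U&zA_{j+1}V+C_{j+1}V_+\end{bmatrix}.
\]
Consequently $[\,u\ v\,]^\Tr\Phi_\cI[\,u\ v\,]=\Theta$, and $\Theta$ is alternating.

Let $W$ be the identity matrix with block columns $j$ and $j+1$ replaced by $u$ and $v$. Its block rows $j$ and $j+1$ are zero outside these two columns, so $\det W=\det U\det V$. The matrix $\Phi_\cI$ has no entries between $\cI'$ and $\cI''$. Together with the vanishing shown above, this gives
\[
W^\Tr\Phi_\cI W=\diag(\Phi_{\cI'},\,\Theta,\,\Phi_{\cI''}).
\]
Taking Pfaffians and using~\eqref{eq:pf} proves~\eqref{eq:merge}.
\end{proof}

The lengths $2^{k+1}-2$ are all even, and each positive one is obtained from the previous one by $\ell'\mapsto2\ell'+2$. The lemma can thus be applied recursively.

\begin{algo}\label{alg:merge} \emph{Merge$(\cI)$}\\
\emph{Input:} an interval $\cI$ of length $\ell=2^{k+1}-2$, $k\ge0$\\
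\emph{Output:} $f_\cI$, $\Pi_\cI$, $\bar\Pi_\cI$
\begin{enumerate}
\item If $\ell=0$, return $1$, $I_{2b}$, $I_{2b}$.
\item Call Merge on $\cI'$ and on $\cI''$.
\item Form $U$, $V$ and $\Theta$ by~\eqref{eq:UV} and~\eqref{eq:Theta}.
\item Compute $\Pf\Theta$, $\det U$ and $\det V$. \hfill $\triangleright$ \emph{Theorem~\ref{thm:poly}}
\item $f_\cI\leftarrow f_{\cI'}f_{\cI''}\,\Pf\Theta\,(\det U\det V)^{-1}\bmod z^{b\ell/2+1}$. \hfill $\triangleright$ \emph{Newton inversion}
\item Return $f_\cI$, \ $\Pi_{\cI''}T_{j+1}T_j\Pi_{\cI'}$, \ $\bar\Pi_{\cI'}\bar T_j\bar T_{j+1}\bar\Pi_{\cI''}$.
\end{enumerate}
\end{algo}

\begin{lemma}\label{lem:band}
Algorithm~\ref{alg:merge} is correct and uses no division. Applied to $\{1,\dots,r\}$, it yields $\Pf A$ in $O(b^\omega\M(r)\log r)$ operations.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:merge}, the polynomial $\det U\det V$ has constant term $1$. It is therefore inverted in $\R[[z]]$ with ring operations only. The polynomial $f_\cI$ has degree at most $b\ell/2$, so Step~5 recovers it exactly from~\eqref{eq:merge}. Step~6 follows from the definition of $\Pi_\cI$ and $\bar\Pi_\cI$.

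Steps~3 and~6, including the construction of the four transfer matrices, take a constant number of products of matrices of size at most $2b$ and degree $O(\ell)$. They cost $O(b^\omega\M(\ell))$. Step~4 has the same cost, by Theorem~\ref{thm:poly}. Step~5 costs $O(\M(b\ell))\subseteq O(\M(b)\M(\ell))\subseteq O(b^\omega\M(\ell))$.

At depth $i$ of the recursion there are $2^i$ intervals, each of length at most $r/2^i$. Since $\M(\ell)/\ell$ is nondecreasing, they cost $O(b^\omega\M(r))$ together. There are $O(\log r)$ depths. Finally, $\Pf A$ is the coefficient of $z^{rb/2}$ in $f_{\{1,\dots,r\}}$.
\end{proof}

\section{Determinant and Pfaffian of a matrix of small width}\label{sec:main}

It remains to pass from small width to a narrow band. We do this by splitting vertices, a familiar device for matchings and determinants~\cite{Wil97,AY13,FLPSW18}.

\begin{lemma}\label{lem:split}
Let $n$ be even, and let $A\in\R^{n\times n}$ be alternating of width at most $w$. There is an alternating matrix $A'$, of even dimension less than $3n$, such that $A'_{ij}=0$ for $|i-j|\ge6w$ and $\Pf A'=\pm\Pf A$. Each entry of $A'$ is $0$, $\pm1$ or an entry of $A$. The choice of these entries and the sign depend only on the graph and its decomposition.
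\end{lemma}

\begin{proof}
We first coarsen the decomposition. Order the vertices according to the first bag in which they appear, and cut this list into consecutive pieces $J_1,\dots,J_s$ of at most $w$ vertices, where $s=\lceil n/w\rceil$. Let $S_i$ be the set of vertices in $J_1\cup\dots\cup J_{i-1}$ that have a neighbour in $J_i\cup\dots\cup J_s$.

We claim that $|S_i|\le w$. Consider the earliest bag containing the first vertex of $J_i$. A vertex of $S_i$ appears no later than this bag. It also shares a bag with a neighbour that appears no earlier than this bag. So it belongs to this bag, which proves the claim.

Put $\mathcal B_i=J_i\cup S_i$, so that $|\mathcal B_i|\le2w$. Each vertex lies in consecutive sets $\mathcal B_i$, and $\mathcal B_i\cap\mathcal B_{i+1}=S_{i+1}$. Assign each edge to the index $i$ such that $J_i$ contains its later end. Both ends then lie in $\mathcal B_i$.

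Next we split the vertices. Introduce a \emph{copy} $(v,i)$ for each $v\in\mathcal B_i$, and a \emph{link} $[v,i]$ for each $v\in S_{i+1}$. There are $c\le(s-1)w<n$ links and $n+c$ copies. Let $\hat A$ be the alternating matrix, indexed by the copies, whose entry at $((u,i),(v,i))$ is $A_{uv}$ if $\{u,v\}$ is an edge assigned to $i$, and whose other entries are zero. Let $F$ be the matrix with rows indexed by the links and columns by the copies, whose row $[v,i]$ has $1$ in column $(v,i+1)$, $-1$ in column $(v,i)$, and zeros elsewhere. Set
\[
A'=\begin{bmatrix}\hat A&F^\Tr\\-F&0\end{bmatrix},
\]
of dimension $n+2c<3n$.

To compute $\Pf A'$, order the links $[v,i]$ by increasing $i$. Order the copies by listing first the earliest copies of the vertices $1,\dots,n$, and then the copies $(v,i+1)$ in the order of the links $[v,i]$. Let $\Gamma$ be the $(n+c)\times n$ matrix with a $1$ at each position $((v,i),v)$ and zeros elsewhere. Then $\Gamma^\Tr\hat A\,\Gamma=A$ and $F\Gamma=0$.

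Complete $\Gamma$ by the last $c$ unit vectors to a unit lower triangular matrix $W$. We have $FW=[\,0\ \ F'\,]$, where $F'$ consists of the last $c$ columns of $F$ and is unit lower triangular. Therefore
\[
\diag(W,I_c)^\Tr A'\,\diag(W,I_c)=\begin{bmatrix}A&*&0\\ *&*&F'^\Tr\\0&-F'&0\end{bmatrix}.
\]
In a nonzero term of the Pfaffian of this matrix, the last $c$ indices must be paired with the middle $c$ indices. So the blocks marked $*$ do not contribute. By~\eqref{eq:pf} and~\eqref{eq:pfdet}, $\Pf A'=(-1)^{c(c-1)/2}\Pf A$.

Finally, we reorder the indices of $A'$ by groups, where group $i$ consists of the copies $(v,i)$ and the links $[v,i]$. This multiplies the Pfaffian by the sign of the permutation. A group has at most $3w$ elements, and a nonzero entry joins two indices in the same group or in consecutive groups. In the new order, their distance is less than $6w$.
\end{proof}

\begin{theorem}\label{thm:main}
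Let $\R$ be a commutative ring with unit and let $\omega>2$. Let $A\in\R^{n\times n}$ have width at most $w$, where $1\le w\le n$. Then $\det A$ can be computed by a straight-line program of
\[
O\bigl(w^\omega\,\M(n/w)\log(2n/w)\bigr)=O\bigl(n\,w^{\omega-1}\log^2(2n/w)\log\log(4n/w)\bigr)
\]
additions, subtractions and multiplications. The same holds for $\Pf A$ if $n$ is even and $A$ is alternating.
\end{theorem}

\begin{proof}
For the Pfaffian we run Algorithm~\ref{alg:main}. Lemma~\ref{lem:split} gives a band matrix of dimension less than $3n$, to which Section~\ref{sec:band} applies with $h=6w$. Then $b=12w$ and $2\le r\le n/(2w)+2\le3n/w$. The bound follows from Lemma~\ref{lem:band}.

For the determinant, consider $\left[\begin{smallmatrix}0&A\\-A^\Tr&0\end{smallmatrix}\right]$. Replacing each vertex $i$ by the two vertices $i$ and $n+i$ in every bag gives a path decomposition of its graph. This matrix thus has dimension $2n$ and width at most $2w$, and~\eqref{eq:pfdet} applies.
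\end{proof}

We end with two consequences. In the first, the program depends on the graph, and the cost of finding a decomposition is not counted.

\begin{corollary}\label{cor:graphs}
Let $\omega>2$. Over any commutative ring with unit, the determinant of an $n\times n$ matrix, and its Pfaffian if it is alternating of even dimension, have division-free straight-line programs of size
\begin{enumerate}
\item[(a)] $\softO(n\tau^{\omega-1})$ if its graph has treewidth less than $\tau$;
\item[(b)] $O(n^{(\omega+1)/2}\log^2n\log\log n)$ if its graph is planar, or excludes a fixed minor.
\end{enumerate}
The bound in (b) also holds for the sum, over all perfect matchings of a planar graph on $n$ vertices, of the product of the edge weights.
\end{corollary}

\begin{proof}
Suppose that removing a set of vertices leaves two parts with no edge between them. Concatenating path decompositions of the two parts, and adding the removed set to every bag, gives a path decomposition of the whole graph. We apply this recursively with balanced separators, as in~\cite{Bod98}.

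A graph on $k$ vertices of treewidth less than $\tau$ has a separator of at most $\tau$ vertices that leaves two parts of at most $2k/3$ vertices each~\cite{Bod98}. If the graph is planar or excludes a fixed minor, there is such a separator with $O(\sqrt k)$ vertices~\cite{LT79,AST90}. All these classes are closed under taking subgraphs. We obtain width $O(\tau\log n)$ in case (a) and $O(\sqrt n)$ in case (b), and Theorem~\ref{thm:main} gives the bounds.

By Kasteleyn's theorem~\cite{Kas67}, the edges of a planar graph can be given signs, depending only on the graph, such that all perfect matchings have the same sign in the Pfaffian of the resulting alternating matrix. This proves the last assertion for even $n$. For odd $n$ the sum is zero.
\end{proof}

\begin{corollary}\label{cor:adj}
Let $A\in\R^{n\times n}$ have width at most $w$, and let $v\in\R^n$. Within the bound of Theorem~\ref{thm:main}, and without divisions, one can compute the vector $\adj(A)\,v$, and the cofactors of $A$ at all the positions where $A$ is allowed to be nonzero.
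\end{corollary}

\begin{proof}
The program of Theorem~\ref{thm:main} is valid when the entries are indeterminates over $\R$. By the theorem of Baur and Strassen~\cite{BS83}, all first partial derivatives of a polynomial computed by a division-free program can be computed by a division-free program that is longer by only a constant factor. The cofactors in the statement are the derivatives of $\det A$.

For a vector $u$ of indeterminates, $\det\left[\begin{smallmatrix}A&v\\u^\Tr&0\end{smallmatrix}\right]=-u^\Tr\adj(A)\,v$. The bordered matrix has width at most $w+1$, as one sees by adding the new vertex to every bag. Differentiating with respect to $u$ gives $-\adj(A)\,v$.
\end{proof}

Two questions remain open. The first is whether the bound of Theorem~\ref{thm:main} holds for the characteristic polynomial. Our reduction would then lead to matrices in two variables, to which Theorem~\ref{thm:poly} does not apply at the required cost. The second is whether planar determinants can be computed in $\softO(n^{\omega/2})$ operations without divisions.

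\end{document}
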